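# Global convergence of non-Hebbian networks for generalized eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single family of neural networks with local, non-Hebbian plasticity has been proposed to perform canonical correlation analysis, slow feature analysis and contrastive principal component analysis online. Whether these networks converge has remained open. We study them as adaptive optimization algorithms, through an energy functional made of a loss and a kinetic term. This yields an explicit threshold on the ratio of their two learning rates. At or above the threshold, the continuous time dynamics converge exponentially to the principal generalized eigenspace, for every initial lateral matrix and almost every initial feedforward matrix. With two or more neurons the threshold cannot be lowered. For the unmodified online algorithm, with possibly dependent and unbounded data, we prove convergence with probability tending to one as the step sizes are scaled down. A reset rule makes convergence almost sure. After $N$ samples, the averaged weights agree with the batch solution up to $o(N^{-1/2})$.

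## 1. Introduction

Many unsupervised learning tasks ask for the $k$ leading solutions of a generalized eigenvalue problem
$$Av=\lambda Bv,\qquad A=\mathbb E[x_jx_j^\top],\quad B=\mathbb E[B_j], \tag{1.1}$$
where the $n\times n$ matrices $A$ and $B$ are seen only through a stream of samples $(x_j,B_j)$. Lipshutz, Chklovskii and their coauthors [11, 12, 14] derived a network of $k$ neurons for this problem. It has feedforward weights $W$ and lateral weights $M$, updated by
$$\begin{aligned}
y_j&=M_j^{-1}W_jx_j,\\
W_{j+1}&=W_j+\eta_j\,(y_jx_j^\top-W_jB_j),\\
M_{j+1}&=M_j+\kappa\eta_j\,(y_jy_j^\top-M_j).
\end{aligned}\tag{1.2}$$
Their parameter $\tau$ is $1/(2\kappa)$. For $B_j=I$ this is the Hebbian network for principal subspace analysis [17]. Other choices give non-Hebbian rules, which are used as models of pyramidal neurons.

The recursion is a stochastic descent-ascent method on a nonconvex-concave function. Its convergence is left open in [11], where even the local question is described as non-trivial. In [12], $\tau$ is only required to be small enough.

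Our starting point is the analysis of Adam by Belotto da Silva and Gazeau [1]. Adam divides a moving average by a function of a moving average of squares. These authors add to the loss a kinetic term, and find that the sum decreases when the two forgetting rates satisfy one inequality. They then identify the limit sets, exclude the saddles and derive rates. The network (1.2) also divides a moving average, $W$, by a moving average of squares, $M$. We show that the same programme applies to it. Writing $b$ for the largest eigenvalue of $B$, we find:

1. The differential equation of the network solves (1.1) from almost every initial condition if $\kappa\ge b$. For every $B$, every $k\ge2$ and every $\kappa<b$, this fails for some $A$.
2. If $\kappa>b$, the lateral weights are asymptotically a function of the feedforward weights. On the graph of this function the dynamics are a Riemannian gradient flow.
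3. The online algorithm inherits the convergence. With $O(nk)$ memory and one pass over the data, it is first order equivalent to solving the empirical version of (1.1).

Two obstacles require arguments that are not in [1]. The network has no stabilizing constant $\varepsilon$, so $M$ could become singular. We exclude this by a volume estimate. Also, the equilibria are not isolated, and $M_0$ is usually deterministic. We handle this with an invariant cone.

Section 2 presents the model and its energy. Section 3 states the results in continuous time. Section 4 treats the online algorithm and its applications. The longer proofs are in the Appendix.

### 1.1. Related work

For $B=I$, Pehlevan, Sengupta and Chklovskii [17] determined the linear stability of the equilibria. Centorrino, Bullo and Russo [5] studied global convergence when the time scales are infinitely separated. The closest result is that of Lipshutz and Lipshutz [13], who prove almost global convergence of the differential equation for $B=I$ and $\kappa=1$. They conjecture convergence and an attracting invariant graph for $\kappa>1$, and name the generalized problem as a further direction. We know of no global convergence result for (1.2) when $B$ is not a multiple of the identity.

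Other streaming algorithms for (1.1) have been analysed. Gen-Oja [3] and the method of [9] have non-asymptotic guarantees for $k=1$, and [3] asks for an extension to $k>1$. Methods for several eigenvectors are proposed in [6, 8]. Theorem 4.1 holds for every $k$ and matches the batch estimator to first order, but it is asymptotic. General results on descent-ascent [10] assume a globally Lipschitz gradient, which fails here, and only give stationarity.

Several of our tools are classical. Energies that combine a saddle function with a quadratic form in the velocity go back to Brayton and Moser [4]; see Seung [20] for descent-ascent. Quadratic cones were used by Smith [21], and in the construction of inertial manifolds [15]. Lemma B.4 is a form of the centre-stable manifold argument. Non-autonomous and pathwise versions of that argument appear in [16, 19]. We also use asymptotic pseudotrajectories [2], expanding truncations [7] and averaging of iterates [18].

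## 2. Presentation of the model

### 2.1. Notation

We fix $1\le k<n$. Matrices carry the Frobenius inner product and norm $|\cdot|$. We write $\mathbb S^k$ for the symmetric $k\times k$ matrices, and set
$$\mathcal Z=\mathbb R^{k\times n}\times\mathbb S^k,\qquad \mathcal D=\{(W,M)\in\mathcal Z: M\succ0\}.$$
For $z=(W,M)\in\mathcal D$, the *filter* and the *output covariance* are
$$F=M^{-1}W,\qquad Y=FAF^\top .$$
The number of negative eigenvalues of a symmetric operator is $n_-(\cdot)$. The letter $C$ denotes a constant that may change from line to line.

### 2.2. The continuous time model

Replacing the samples in (1.2) by their means gives
$$\dot W=FA-WB,\qquad \dot M=\kappa\,(Y-M). \tag{2.1}$$
We write this as $\dot z=h(z)$ and denote the flow by $\phi_t$. Table 1 lists the main examples from [12].

| Task | $x_j$ | $B_j$ |
|---|---|---|
| Principal components | $u_j$ | $I$ |
| Canonical correlations | $(u_j,v_j)$ | $\operatorname{diag}(u_ju_j^\top,\,v_jv_j^\top)$ |
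| Slow features | $u_j+u_{j-1}$ | $u_ju_j^\top$ |
| Contrastive components, labels $c_j\in\{0,1\}$ | $c_ju_j$ | $(1-c_j)u_ju_j^\top$ |

*Table 1. Instances of the network (1.2).*

The following hypothesis is in force throughout.

**Assumption 1.** The matrices $A$ and $B$ are positive definite. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of (1.1) satisfy $\lambda_k>\lambda_{k+1}$.

The *principal subspace* $\mathcal V$ is the span of the eigenvectors for $\lambda_1,\dots,\lambda_k$.

### 2.3. An energy functional and the condition it suggests

Define
$$L(W,M)=\operatorname{tr}(WBW^\top)-\tfrac12|M|^2-\operatorname{tr}(M^{-1}WAW^\top).$$
For $w=(U,S)\in\mathcal Z$, let
$$Jw=(2U,-S/\kappa),\qquad q(w)=\langle Jw,w\rangle=2|U|^2-|S|^2/\kappa .$$
Then (2.1) reads $J\dot z=-\nabla L(z)$, so $\dot L=-q(\dot z)$. This has no sign, since $q$ is indefinite.

For $c>0$ put $H_c=cJ-\nabla^2L$. Differentiating $L$ twice gives
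$$\langle H_cw,w\rangle=2\operatorname{tr}\big[U(cI-B)U^\top\big]+\Big(1-\frac c\kappa\Big)|S|^2+2\operatorname{tr}\big[M^{-1}(U-SF)A(U-SF)^\top\big]. \tag{2.2}$$
Every solution of the variational equation $J\dot w=-\nabla^2L\,w$ satisfies
$$\frac{d}{dt}q(w)+2c\,q(w)=2\langle H_cw,w\rangle . \tag{2.3}$$

Our energy is $E=L-q(\dot z)/(2b)$, regarded as a function of $z$. To interpret it, consider the similarity matching loss of [12], which up to constants is
$$\mathcal S(F)=\tfrac12|FAF^\top|^2-\operatorname{tr}(FAB^{-1}AF^\top).$$
Expanding the squares shows that $L=\mathcal S(F)+\operatorname{tr}(\dot WB^{-1}\dot W^\top)-\frac12|Y-M|^2$. Hence $E$ is the loss plus a kinetic term:
$$E=\mathcal S(F)+\operatorname{tr}\big[\dot W(B^{-1}-b^{-1}I)\dot W^\top\big]+\frac1{2\kappa}\Big(\frac1b-\frac1\kappa\Big)|\dot M|^2 . \tag{2.4}$$
Applying (2.3) to $w=\dot z$ gives
$$\dot E=-b^{-1}\langle H_b\dot z,\dot z\rangle . \tag{2.5}$$
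One inequality makes the kinetic term non-negative and the derivative non-positive.

**Assumption 2.** $\kappa\ge b$.

In words, the lateral weights forget at least as fast as the fastest mode of the feedforward weights.

### 2.4. Basic properties

**Lemma 2.1.** *Under Assumption 2, every solution exists in $\mathcal D$ for all $t\geq0$ and is bounded. The bound is uniform over compact sets of initial conditions.*

*Proof.* By (2.4) and (2.5), $\mathcal S(F(t))\le E(z(0))$. The quartic $\mathcal S$ is coercive, so $F$ is bounded. Then (2.1) is a stable linear system with bounded forcing. Finally, $M(t)\succeq e^{-\kappa t}M(0)$. ∎

**Lemma 2.2.** *Under Assumption 2, let $w(t)$ be a solution of the variational equation, or the difference of two solutions of (2.1). Then $e^{2ct}q(w(t))$ is non-decreasing for every $c\in[b,\kappa]$. For fixed $M_0$ and $t$, the map $W_0\mapsto W(t)$ is a diffeomorphism of $\mathbb R^{k\times n}$.*

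*Proof.* By (2.2), $H_c\succeq0$. Since $\mathcal D$ is convex, (2.3) also holds for a difference of solutions, with $H_c$ averaged over the segment between them. This proves the first claim.

For two solutions with the same $M_0$, it gives $|W(t)-W'(t)|\ge e^{-bt}|W_0-W_0'|$. So the map is an injective local diffeomorphism with closed image. It is therefore onto. ∎

**Lemma 2.3.** *The equilibria of (2.1) form finitely many disjoint compact sets, which we call classes, indexed by the spectrum of $M$. The value of $L$ and the signature of $\nabla^2L$ are constant on each class. The class with spectrum $(\lambda_1,\dots,\lambda_k)$ is*
$$\Gamma_\star=\{(MF,M):\ FBF^\top=I,\ \text{the rows of $F$ span }\mathcal V,\ M=FAF^\top\}.$$
*It is a single orbit of the action $(W,M)\mapsto(QW,QMQ^\top)$ of the orthogonal group $O(k)$.*

*Proof.* The equilibrium equations are equivalent to $FA=MFB$ and $FBF^\top=I$. After diagonalizing $M$, they say that the rows of $F$ are $B$-orthonormal eigenvectors of (1.1), whose eigenvalues are the entries of $M$.

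Any two equilibria with the same spectrum are therefore related by a linear map $(W,M)\mapsto(QWR,QMQ^\top)$, where $Q\in O(k)$, $RAR^\top=A$ and $RBR^\top=B$. These maps form a compact group and preserve $L$. The description of $\Gamma_\star$ follows from $\lambda_k>\lambda_{k+1}$. ∎

## 3. Convergence analysis

We follow the three steps of [1]: topological convergence, avoidance of unwanted limits, and rate of convergence. We then describe the reduced dynamics and show that Assumption 2 is optimal.

### 3.1. Topological convergence

**Theorem 3.1.** *Under Assumption 2, every solution either approaches one class of equilibria or satisfies $\lambda_{\min}(M(t))\to0$.*

The second case does occur, for instance when $W_0=0$.

### 3.2. Avoiding collapse and saddles

**Theorem 3.2.** *Under Assumption 2, for every $M_0\succ0$ and Lebesgue almost every $W_0$, the solution approaches $\Gamma_\star$.*

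This covers the usual initialization, in which $M_0=I$ and only $W_0$ is random. A statement about almost every pair $(W_0,M_0)$ would not cover it.

### 3.3. Rate of convergence

**Theorem 3.3.** *Under Assumption 2, there is $a>0$ such that every solution approaching $\Gamma_\star$ satisfies $|z(t)-z_\infty|=O(e^{-at})$ for some $z_\infty\in\Gamma_\star$.*

### 3.4. Elimination of the lateral weights

**Theorem 3.4.** *Suppose that $\kappa>b$. There is a $\sqrt{2\kappa}$-Lipschitz map $\Theta:\mathbb R^{k\times n}\to\mathbb S^k$, with $\Theta(W)\succ0$ whenever $W$ has rank $k$, such that:*

1. *Every solution satisfies $|M(t)-\Theta(W(t))|=O(e^{-(\kappa-b)t})$.*
2. *The part of the graph of $\Theta$ that lies in $\mathcal D$ is forward invariant. The potential $V(W)=L(W,\Theta(W))$ strictly decreases along its non-constant solutions.*
3. *Let $W$ have rank $k$, with $\Theta$ differentiable at $W$; this holds almost everywhere. Then the quadratic form $g_W(U)=q(U,D\Theta(W)U)$ is positive definite. On the graph, $\dot W$ is minus the gradient of $V$ for the metric $g_W$.*

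For $B=I$, this provides the invariant graph and the potential conjectured in [13, Section 7], with the gradient taken for $g$ instead of the Euclidean metric. We make no claim about the convex Lyapunov function that is also conjectured there.

### 3.5. Optimality of Assumption 2

**Theorem 3.5.** *Let $B\succ0$, $k\ge2$ and $0<\kappa<b$. There is a matrix $A$ satisfying Assumption 1 for which the initial conditions attracted to $\Gamma_\star$ form a null set.*

## 4. Convergence results: application to the online networks

### 4.1. The online algorithm

Let $\xi_j=(x_jx_j^\top-A,\ B_j-B)$, where each $B_j$ is symmetric.

**Assumption 3.** For every $p\ge2$ there is $C_p$ such that, for all $j\ge0$ and $m\ge1$,
$$\|\xi_j+\dots+\xi_{j+m-1}\|_{L^p}\le C_p\sqrt m .$$
The step sizes are $\eta_j=s(j+1)^{-\gamma}$, with $5/6<\gamma<1$ and $0<s<1/\kappa$.

The data need not be independent or bounded. The bound on $s$ keeps $z_j=(W_j,M_j)$ in $\mathcal D$.

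Let $\mathcal C$ be the event that $\operatorname{dist}(z_j,\Gamma_\star)\to0$. Let $\bar W_N$, $\hat A_N$ and $\hat B_N$ be the averages of $W_j$, $x_jx_j^\top$ and $B_j$ over $j<N$. We denote by $\bar\Pi_N$ the orthogonal projector onto the row space of $\bar W_N$. The *batch estimator* $\hat\Pi_N$ is the orthogonal projector onto the principal subspace of $(\hat A_N,\hat B_N)$.

We also consider the *network with resets*. Fix increasing compact sets $K_0\subset K_1\subset\cdots$ in $\mathcal D$, containing $z_0$, such that every compact subset of $\mathcal D$ lies in one of them. After $r$ resets, an iterate that leaves $K_r$ is replaced by $z_0$. The step sizes are not reset.

**Theorem 4.1.** *Suppose that Assumptions 1, 2 and 3 hold.*

**(I) Convergence.** *For every $M_0\succ0$, almost every $W_0$ and every $p\geq1$, there is $C$ independent of $s$ such that the network (1.2) satisfies $\mathbb P(\mathcal C)\ge1-Cs^p$.*

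**(II) Arbitrary step size.** *Suppose that $\kappa>b$ and that each $I-\eta_jB_j$ is almost surely invertible. For almost every $z_0$, the event $\mathcal C$ holds almost surely on the event that the iterates stay in a compact subset of $\mathcal D$. For the network with resets and almost every $z_0$, $\mathbb P(\mathcal C)=1$.*

**(III) Rate.** *With or without resets, almost surely on $\mathcal C$, the weights converge to a point of $\Gamma_\star$ and*
$$|\bar\Pi_N-\hat\Pi_N|=o(N^{-1/2}).$$

The invertibility condition in (II) excludes at most countably many values of $s$.

### 4.2. Canonical correlation analysis

**Corollary 4.2.** *Let $(u_j,v_j)$ be independent, identically distributed and centred, with moments of all orders and a nonsingular joint covariance. Suppose that the canonical correlations, padded with zeros, satisfy $\rho_k>\rho_{k+1}$. Then Theorem 4.1 applies, for the step sizes of Assumption 3, with*
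$$b=\max\{\lambda_{\max}(\mathbb E\,uu^\top),\ \lambda_{\max}(\mathbb E\,vv^\top)\}.$$

*Proof.* The eigenvalues of (1.1) are $1\pm\rho_i$ and possibly $1$, which gives Assumption 1. The moment bound is the Marcinkiewicz–Zygmund inequality. ∎

In the setting of (II), the network with resets therefore has the same limit law at scale $N^{-1/2}$ as batch canonical correlation analysis.

### 4.3. Slow feature analysis

Here dependence between the samples is essential to the task.

**Corollary 4.3.** *Let $(u_j)$ be a centred stationary Gaussian process with square-summable autocovariances, such that Assumption 1 holds. Then Theorem 4.1 applies to the slow feature network of Table 1, for the step sizes of Assumption 3, with $b=\lambda_{\max}(\mathbb E\,uu^\top)$.*

*Proof.* By Isserlis' formula, a sum of $m$ consecutive $\xi_j$ has variance $O(m)$. Its entries are Gaussian polynomials of degree two. By hypercontractivity, their $L^p$ and $L^2$ norms are comparable. ∎

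## 5. Conclusion and final discussion

The analysis gives a rule for tuning these networks: take $\tau\le1/(2\lambda_{\max}(B))$. The rule does not involve $A$, the eigengap or any condition number. It does depend on the scale of the inputs, unlike the Hebbian case.

Three questions remain. Our constants are not explicit, so we have no finite sample bound from a random start. Without resets, we do not prove that the iterates almost surely stay in a compact subset of $\mathcal D$. Finally, Theorem 3.5 allows an arbitrary $A$, so a smaller $\kappa$ may suffice for tasks that tie $A$ to $B$.

## Appendix A. Proof of Theorem 3.1

Let $\omega\subset\overline{\mathcal D}$ be the limit set of a solution. It is compact and connected, and $\omega\cap\mathcal D$ is forward invariant. The energy decreases to a finite limit $E_\infty$. Since $\dot L=2b(E-L)$, we also have $L\to E_\infty$.

Following [13, Lemma 2], consider $N=WW^\top-M^2/\kappa$. From (2.1),
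$$\dot N=2M^2-2WBW^\top\succeq-2\kappa N .$$
So $N\succeq0$ on $\omega$, and $F$ has rank $k$ on $\omega\cap\mathcal D$.

Now take a solution that starts in $\omega\cap\mathcal D$. Along it $E$ and $L$ are constant, so $\langle H_b\dot z,\dot z\rangle=0$ and $q(\dot z)=0$. The last term of (2.2) gives $\dot W=\dot MF$, which means that $F$ is constant.

If $\kappa>b$, the middle term of (2.2) gives $\dot M=0$. Hence $\dot z=0$.

Suppose that $\kappa=b$. The first term of (2.2) gives $\dot WB=b\dot W$. Since $F$ is constant and has rank $k$, the solution tends to $(FAB^{-1},Y)\in\mathcal D$. This limit is an equilibrium with filter $F$, so $FBF^\top=I$. Therefore
$$b|\dot W|^2=\operatorname{tr}(\dot MFBF^\top\dot M)=|\dot M|^2 .$$
It follows that $0=q(\dot z)=|\dot M|^2/b$, and again $\dot z=0$.

Thus $\omega$ lies in the union of the classes and of $\{\det M=0\}$. These are finitely many disjoint closed sets, so $\omega$ lies in one of them. ∎

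## Appendix B. Proof of Theorems 3.2, 3.3 and 3.5

Assumption 2 is in force, except in Lemma B.4 and in the proof of Theorem 3.5.

### B.1. The lateral weights do not collapse

**Lemma B.1.** *For every $M_0\succ0$, the set of $W_0$ such that $\lambda_{\min}(M(t))\to0$ is null.*

*Proof.* Write $\mu=\lambda_{\min}(M)$ and $a_0=\lambda_{\min}(A)$. Let $X=(X_1,X_2)$ be the derivative of $(W(t),M(t))$ with respect to $W_0$. Put $\mathcal G=X^*JX$, an operator on a space of dimension $kn$. By (2.3),
$$\dot{\mathcal G}=2X^*H_bX-2b\,\mathcal G,\qquad \mathcal G(0)=2I .$$
In particular $0\prec\mathcal G\preceq2X_1^*X_1$.

Fix $t$. Choose unit vectors $u,v$ with $Mu=\mu u$ and $Fv=0$, which is possible because $k<n$. Choose $e$ with $X_1e=uv^\top$, and write $Xe=(uv^\top,S)$. Then $\langle\mathcal Ge,e\rangle\le2$. Moreover $(uv^\top-SF)v=u$ and $A\succeq a_0vv^\top$, so (2.2) gives
$$\langle H_bXe,Xe\rangle\ge2a_0/\mu .$$
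For any $P\succeq0$ we have $\operatorname{tr}(\mathcal G^{-1}P)\ge\langle Pe,e\rangle/\langle\mathcal Ge,e\rangle$. Hence $\frac d{dt}\log\det\mathcal G\ge2a_0/\mu-2bkn$, and
$$\log|\det X_1(t)|\ge\int_0^t\Big(\frac{a_0}{\mu(r)}-bkn\Big)dr. \tag{B.1}$$

Let $\mathcal B$ be a ball of initial matrices $W_0$. By Lemmas 2.1 and 2.2, the map $W_0\mapsto W(t)$ sends $\mathcal B$ injectively into a bounded set that does not depend on $t$. So $\int_{\mathcal B}|\det X_1(t)|\,dW_0\le C$. By Fatou's lemma, $\liminf_{t\to\infty}|\det X_1(t)|<\infty$ almost everywhere in $\mathcal B$. By (B.1), this is incompatible with $\mu\to0$. ∎

### B.2. Linearization at the equilibria

At an equilibrium $\zeta$, let $\mathcal A_\zeta=Dh(\zeta)=J^{-1}H_b-bI$.

**Lemma B.2.** *The eigenvalues of $\mathcal A_\zeta$ are real. The non-negative ones are semisimple, and their eigenvectors $e$ satisfy $q(e)>0$. The number of positive eigenvalues is $n_-(\nabla^2L)-k(k+1)/2$.*

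*Proof.* Write $H=H_b\succeq0$. The operator $J^{-1}H$ has the same nonzero eigenvalues, with the same Jordan blocks, as the symmetric operator $K=H^{1/2}J^{-1}H^{1/2}$. This proves reality and semisimplicity.

If $\mathcal A_\zeta e=\sigma e$ with $\sigma\ge0$, then $He=(\sigma+b)Je\ne0$. Hence $(\sigma+b)q(e)=\langle He,e\rangle>0$.

Finally, the two Schur complements of
$$\begin{pmatrix}J&H^{1/2}\\H^{1/2}&bI\end{pmatrix}$$
are $bI-K$ and $\nabla^2L/b$. Comparing inertias gives $n_-(J)+n_-(bI-K)=n_-(\nabla^2L)$, and $n_-(J)=k(k+1)/2$. ∎

**Lemma B.3.** *If $\zeta\notin\Gamma_\star$, then $\mathcal A_\zeta$ has a positive eigenvalue. If $\zeta\in\Gamma_\star$, it has none, and its kernel is the tangent space $T_\zeta\Gamma_\star$.*

*Proof.* By Lemma B.2, we only need the signature of $\nabla^2L$, which is invariant under linear changes of variables. So we may assume that
$$B=I,\qquad A=\operatorname{diag}(\nu_1,\dots,\nu_n),\qquad M=\operatorname{diag}(\nu_1,\dots,\nu_k),\qquad F=[I\ \ 0],$$
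where $(\nu_i)$ is a permutation of $(\lambda_i)$. By (2.2), the Hessian form splits into three types of blocks.

- For $i\le k<l$, the variable $u=U_{il}$ contributes $2(1-\nu_l/\nu_i)u^2$.
- For $i\le k$, the variables $u=U_{ii}$ and $m=S_{ii}$ contribute $4um-3m^2$. This block has one positive and one negative direction.
- For each pair $i\ne l$ in $\{1,\dots,k\}$, put $u=U_{il}$, $v=U_{li}$, $m=S_{il}$, $\rho=\nu_l/\nu_i$ and $\chi=1+\rho+\rho^{-1}$. The contribution is twice
$$\begin{aligned}
&u^2+v^2-m^2-\rho(u-m)^2-\rho^{-1}(v-m)^2\\
&\qquad=\frac{(\rho^{-1/2}u+\rho^{1/2}v)^2}{\chi}-\chi\Big(m-\frac{\rho u+\rho^{-1}v}{\chi}\Big)^2 .
\end{aligned}$$

The last two types give $k(k+1)/2$ negative directions and $k(k-1)/2$ null directions. Outside $\Gamma_\star$, some block of the first type is negative. On $\Gamma_\star$ they are all positive. In that case the kernel contains $T_\zeta\Gamma_\star$ and has the same dimension. ∎

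### B.3. A cone lemma for non-isolated equilibria

Let $\Gamma$ be a compact set of equilibria. Suppose there is $a>0$ such that, for all $\zeta\in\Gamma$, each eigenvalue of $\mathcal A_\zeta$ has real part either at most $0$ or at least $3a$. Let $P_\zeta$ be the spectral projection onto the second group. It depends continuously on $\zeta$.

**Lemma B.4.** *For every $\theta\in(0,1/4]$ there are $T,\epsilon>0$ and a compact neighbourhood $\mathcal U$ of $\Gamma$ with the following property.*

*Let $\psi_0,\psi_1,\dots$ be maps within $\epsilon$ of $\phi_T$ in $C^1(\mathcal U)$. Let $\mathcal X$ be the set of $z_0$ whose orbit $z_{m+1}=\psi_m(z_m)$ stays within $\epsilon$ of $\Gamma$. Let $\iota$ be a $C^1$ map from an open subset of a Euclidean space to $\mathcal D$. Suppose that, at every point and for every $\zeta\in\Gamma$, the range of $D\iota$ contains a vector $w$ with $|P_\zeta w|>\theta|w|$. Then $\iota^{-1}(\mathcal X)$ is null.*

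*Proof.* By the spectral gap and compactness, uniformly in $\zeta\in\Gamma$ and $t\geq0$,
$$|e^{t\mathcal A_\zeta}P_\zeta w|\ge C^{-1}e^{2at}|P_\zeta w|,\qquad |e^{t\mathcal A_\zeta}(I-P_\zeta)w|\le Ce^{at}|w| .$$
Let $\mathcal K_\zeta=\{w:|P_\zeta w|\ge\theta|w|\}$. Choose $T$ so large that, for $w\in\mathcal K_\zeta$, the vector $w'=e^{T\mathcal A_\zeta}w$ satisfies $|w'|\ge3|w|$ and $|P_\zeta w'|\ge|w'|/2$. By continuity there is $r>0$ such that, for $\zeta,\zeta'\in\Gamma$ and any linear map $D$,
$$w\in\mathcal K_\zeta,\quad\|D-e^{T\mathcal A_\zeta}\|\le r,\quad|\zeta'-\zeta|\le r\quad\Longrightarrow\quad Dw\in\mathcal K_{\zeta'},\quad|Dw|\ge2|w| . \tag{B.2}$$
Since $\phi_T$ fixes every point of $\Gamma$, an orbit starting in $\mathcal X$ moves by at most $C_1\epsilon$ at each step. Here $C_1\ge1$ does not depend on $\epsilon$.

Take $z_0,z_0'\in\mathcal X$ with $0<|z_0'-z_0|\le\epsilon$. Let $w_m=z_m'-z_m$, and let $\zeta_m$ be a point of $\Gamma$ nearest to $z_m$. We claim that $w_0\notin\mathcal K_{\zeta_0}$ if $\epsilon$ is small.

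Suppose that $w_m\in\mathcal K_{\zeta_m}$ and $|w_m|\le4C_1\epsilon$. Then $w_{m+1}=Dw_m$, where $D$ is the average of $D\psi_m$ over a segment within $O(\epsilon)$ of $\zeta_m$. Also $|\zeta_{m+1}-\zeta_m|=O(\epsilon)$. For small $\epsilon$, (B.2) gives $w_{m+1}\in\mathcal K_{\zeta_{m+1}}$ and
$$2|w_m|\le|w_{m+1}|\le|w_m|+2C_1\epsilon .$$
These inequalities force $|w_m|\le2C_1\epsilon$, and then $|w_{m+1}|\le4C_1\epsilon$. If $w_0\in\mathcal K_{\zeta_0}$, induction gives $2^m|w_0|\le4C_1\epsilon$ for all $m$. This is impossible, which proves the claim.

By the claim and the hypothesis on $\iota$, each point of $\iota^{-1}(\mathcal X)$ is the vertex of a truncated open cone that is disjoint from $\iota^{-1}(\mathcal X)$. This measurable set therefore has no density point, so it is null. ∎

### B.4. Proof of Theorem 3.2

By Theorem 3.1 and Lemma B.1, it suffices to exclude each class $\Gamma\ne\Gamma_\star$. By Lemmas 2.3, B.2 and B.3, the number of positive eigenvalues of $\mathcal A_\zeta$ is constant and nonzero on $\Gamma$. The smallest of them is then continuous in $\zeta$, so $\Gamma$ has the spectral gap required in Section B.3.

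Let $\mathcal T$ be a subspace of dimension $kn$ on which $q\ge0$. We claim that $P_\zeta$ does not vanish on $\mathcal T$. Let $e$ be an eigenvector with positive eigenvalue, so that $q(e)>0$. Since $J\mathcal A_\zeta$ is symmetric, $\ker P_\zeta$ is $q$-orthogonal to $e$. If $\mathcal T\subset\ker P_\zeta$, then $q\ge0$ on $\mathcal T\oplus\mathbb Re$. This space has dimension $kn+1$, so it contains a nonzero vector $(0,S)$. But $q(0,S)<0$, which proves the claim.

The pairs $(\zeta,\mathcal T)$ form a compact set. So there is $\theta\in(0,1/4]$ with $\|P_\zeta|_{\mathcal T}\|>\theta$ for all of them. Apply Lemma B.4 with $\psi_m=\phi_T$ and $\iota_l(W_0)=\phi_l(W_0,M_0)$, for $l\in\mathbb N$. By Lemma 2.2, the range of $D\iota_l$ is such a subspace $\mathcal T$. Every $W_0$ attracted to $\Gamma$ lies in one of the null sets $\iota_l^{-1}(\mathcal X)$. ∎

### B.5. Proof of Theorem 3.3

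Let $d(z)=\operatorname{dist}(z,\Gamma_\star)$. Write $z=\zeta+w$ with $\zeta\in\Gamma_\star$ and $|w|=d(z)$. By Lemmas B.2 and B.3, there is $a'>0$ such that
$$e^{t\mathcal A_\zeta}w=w^\circ+O(e^{-a't}|w|),\qquad w^\circ\in T_\zeta\Gamma_\star,\quad|w^\circ|\le C|w| .$$
The constants do not depend on $\zeta$, by symmetry under $O(k)$. We have $d(\zeta+w^\circ)=O(|w|^2)$, and the linearization error on a bounded time interval is also $O(|w|^2)$. Choosing first $T$ large and then $r$ small, we obtain
$$d(\phi_t(z))\le\tfrac12d(z)\qquad\text{for } d(z)\le r,\quad t\in[T,T+1]. \tag{B.3}$$
So $d(z(t))$ decays exponentially. Since $|h(z)|\le Cd(z)$ near $\Gamma_\star$, the speed decays exponentially too. ∎

### B.6. Proof of Theorem 3.5

Choose orthonormal coordinates in which $B=\operatorname{diag}(b_1,\dots,b_n)$ with $b_1=b$. Let $A=B\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $\lambda_1>\dots>\lambda_n>0$. Linearize at the point of $\Gamma_\star$ where $F=[I\ \ 0]B^{-1/2}$.

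For a perturbation $(U,S)$, put $u=\sqrt{b_1}\,U_{21}$, $v=\sqrt{b_2}\,U_{12}$ and $m=S_{12}$. With $\rho=\lambda_1/\lambda_2$, these variables obey the closed system
$$\begin{aligned}
\dot u&=b_1\,[\rho(u-m)-u],\\
\dot v&=b_2\,[\rho^{-1}(v-m)-v],\\
\dot m&=\kappa\,[\rho(u-m)+\rho^{-1}(v-m)-m].
\end{aligned}$$
Its trace is $(b-\kappa)\rho+O(1)$, which is positive for large $\rho$. So $\mathcal A_\zeta$ has an eigenvalue with positive real part.

The spectrum is constant on $\Gamma_\star$ by symmetry. Lemma B.4 therefore applies with $\Gamma=\Gamma_\star$, $\theta=1/4$, $\psi_m=\phi_T$, and $\iota=\phi_l$ on its open domain of definition. Taking the union over $l\in\mathbb N$ proves the theorem. ∎

## Appendix C. Proof of Theorem 3.4

**Construction and attraction.** By Lemma 2.2, the image of $\{M=I\}$ under $\phi_t$ is the graph of a map $\Theta_t$ defined on all of $\mathbb R^{k\times n}$. Its chords satisfy $q\ge0$, so $\Theta_t$ is $\sqrt{2\kappa}$-Lipschitz. Also $\Theta_t(0)=e^{-\kappa t}I$.

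Compare any solution with the solution that starts in $\{M=I\}$ and has the same $W$ at time $t$. Lemma 2.2 with $c=\kappa$ gives
$$|M(t)-\Theta_t(W(t))|\le e^{-\kappa t}|M(0)-I| . \tag{C.1}$$
Every solution also satisfies $\frac d{dt}|W|^2\ge-2b|W|^2$, so $|W(0)|\le e^{bt}|W(t)|$. Applying (C.1) to solutions that start on the graph of $\Theta_r$, we get
$$|\Theta_{t+r}(W)-\Theta_t(W)|\le e^{-\kappa t}\big(\sqrt k+\sqrt{2\kappa}\,e^{bt}|W|\big)\qquad\text{for all }r\ge0 .$$
Hence $\Theta_t$ converges locally uniformly to a $\sqrt{2\kappa}$-Lipschitz map $\Theta$. This estimate, (C.1) and Lemma 2.1 prove item 1. Since $\phi_t$ maps the graph of $\Theta_r$ to that of $\Theta_{t+r}$, letting $r\to\infty$ proves invariance.

**Positivity.** Let $W^*$ have rank $k$, and fix a ball around it on which $WAW^\top$ is uniformly positive definite. The function $\mu(t)=\lambda_{\min}(M(t))$ is locally Lipschitz. While $W$ is in the ball and $\mu\le\mu_0$, with $\mu_0$ small, (2.1) gives for almost every time
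$$\dot\mu\ge C^{-1}\mu^{-2},\qquad|\dot W|\le C/\mu\le C^2\mu\dot\mu .$$
Suppose that a solution has $W(t)=W^*$ and $\mu(t)\le\mu_0$ at some time $t\ge1$. Follow it backwards. Then $\mu$ decreases and $W$ moves by $O(\mu_0^2)$, so $W$ stays in the ball. Thus $\mu$ reaches $0$ within a time $O(\mu_0^3)<1$, which is impossible. Hence $\Theta_t(W^*)\succeq\mu_0I$ for all $t\ge1$, and $\Theta(W^*)\succ0$.

**Gradient structure.** For $c=(b+\kappa)/2$, (2.2) gives $H_c\succeq c_0I$ with $c_0>0$. Take a small ball in $\mathcal D$ around a point of the graph. Choose $t_0>0$ so that the backward flow from this ball exists for time $t_0$ and changes distances by a factor at most $2$.

Let $w$ be a chord of the graph of $\Theta_t$ inside the ball, with $t\ge t_0$. Integrating (2.3) over $[t-t_0,t]$ gives $q(w)\ge c_1|w|^2$, with $c_1>0$ independent of $t$. The same bound then holds for the chords of the graph of $\Theta$.

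Consequently $\dot L=-q(\dot z)\le-c_1|\dot z|^2$ on this part of the graph, and $g_W$ is positive definite. Where $\Theta$ is differentiable, invariance gives $\dot z=(\dot W,D\Theta\,\dot W)$. Therefore
$$DV(W)U=\langle\nabla L,(U,D\Theta\,U)\rangle=-\langle J\dot z,(U,D\Theta\,U)\rangle=-g_W(\dot W,U),$$
where $g_W(\cdot,\cdot)$ is the associated bilinear form. ∎

## Appendix D. Proof of Theorem 4.1

The vector field is affine in $(A,B)$. So (1.2) has the form
$$z_{j+1}=z_j+\eta_j\big(h(z_j)+G(z_j)\xi_j\big), \tag{D.1}$$
with $G$ smooth on $\mathcal D$.

Fix $\delta>0$, sufficiently small in terms of $\gamma$, and let
$$\Xi=1+\sup_{0\le i<l}\frac{|\xi_i+\dots+\xi_{l-1}|}{l^\delta\sqrt{l-i}} .$$
By Assumption 3, $\mathbb E(\Xi-1)^p\le C_p^p\sum_ll^{1-\delta p}$, which is finite for large $p$. So $\Xi$ has moments of all orders. The remaining arguments are pathwise.

### D.1. Comparison with the differential equation

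Let $t_j=\sum_{i<j}\eta_i$. For a window $[i,l]$ with $t_l-t_i\le T$, put
$$\varrho(i,l)=\max_{i\le j<l}\Big(\eta_j+\Big|\sum_{r=i}^j\eta_r\xi_r\Big|\Big)\cdot\Big(1+\max_{i\le j<l}|\xi_j|\Big).$$

**Lemma D.1.** *For each compact $K\subset\mathcal D$ and each $T$, there are $C,\varrho_0>0$ such that $z_i\in K$ and $\varrho(i,l)\le\varrho_0$ imply*
$$|z_j-\phi_{t_j-t_i}(z_i)|\le C\varrho(i,l)\qquad(i\le j\le l).$$
*The same estimate holds for the derivatives with respect to $z_i$.*

*Proof.* Take a compact convex neighbourhood $K'\subset\mathcal D$ of the trajectories of duration $T$ that start in $K$. Until the iterates leave $K'$, their total variation is at most $C(1+\max|\xi_j|)$. Summation by parts then bounds the partial sums of $\eta_rG(z_r)\xi_r$ by $C\varrho$.

So $z_j=z_i+\sum_{r=i}^{j-1}\eta_rh(z_r)+O(\varrho)$. The exact solution satisfies the same relation with error $O(\max\eta_r)$. The discrete Gronwall lemma gives the estimate, and for small $\varrho$ this rules out an exit from $K'$.

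The pair formed by $z_j$ and its derivative obeys a recursion of the form (D.1), so the same proof applies to it. ∎

We need two bounds on $\varrho$. First, let $s\le1$. Summation by parts gives
$$\Big|\sum_{r=i}^j\eta_r\xi_r\Big|\le Cs\,\Xi\,(i+1)^{1/2+\delta-\gamma}.$$
Moreover $|\xi_j|\le\Xi\,l^\delta$ and $l\le C(i+1)s^{-1/(1-\gamma)}$. Thus, for every window,
$$\varrho(i,l)\le C\,\Xi^2s^{1/2}, \tag{D.2}$$
with $C$ independent of $s$.

Second, fix $s$ and let $i\to\infty$. Then $l-i=O(i^\gamma)$, and the weighted sums are at most $\eta_i\,\Xi\,l^\delta\sqrt{l-i}$. Hence
$$\varrho(i,l)=O(\Xi^2\,i^{-\gamma/2+2\delta}). \tag{D.3}$$

*Blocks of duration $T$* are defined by letting $j_{m+1}$ be the first index with $t_{j_{m+1}}-t_{j_m}\ge T$.

### D.2. Proof of (I)

By Theorem 3.2, we may assume that $\phi_t(z_0)$ approaches $\Gamma_\star$. Take $T$ and $r$ from (B.3), and $T'$ such that $d(\phi_t(z_0))\le r/2$ for $t\ge T'$. Use one block of duration $T'$, followed by blocks of duration $T$.

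By Lemma D.1, there is $\varrho_1>0$ with the following property. If $\varrho\le\varrho_1$ on every block, then $d(z_{j_1})\le r$ and, by induction for $m\geq1$,
$$d(z_{j_{m+1}})\le\tfrac12d(z_{j_m})+C\varrho(j_m,j_{m+1})\le r . \tag{D.4}$$
The iterates then stay in a fixed compact subset of $\mathcal D$, and $\mathcal C$ holds by (D.3). By (D.2) and Markov's inequality, the condition on $\varrho$ fails with probability $O(s^p)$ for every $p$. ∎

### D.3. Proof of (II)

We use the following consequence of [2, Theorem 5.7 and Proposition 6.4]. Consider a precompact continuous curve which, on time windows of any fixed length, is asymptotically uniformly close to the flow. Suppose that a continuous function strictly decreases along all non-constant orbits, and takes finitely many values on the compact set of equilibria. Then the limit set of the curve is a connected set of equilibria.

Fix a sample path with $\Xi<\infty$ on which every $I-\eta_jB_j$ is invertible. Suppose that the iterates stay in a compact subset of $\mathcal D$. By Lemma D.1 and (D.3), their affine interpolation is such a curve. Since $\kappa>b$, the energy is such a function, by (2.2), (2.5) and Lemma 2.3. So the iterates approach one class $\Gamma$.

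Let $\Gamma\ne\Gamma_\star$, and take $T$, $\epsilon$ and $\mathcal U$ from Lemma B.4 with $\theta=1/4$. The block maps $z_{j_m}\mapsto z_{j_{m+1}}$ converge to $\phi_T$ in $C^1(\mathcal U)$. So for each large $m$, the set of values of $z_{j_m}$ whose block iterates stay within $\epsilon$ of $\Gamma$ is null.

Each step of (1.2) is a real analytic map of the connected set $\mathcal D$ into itself. At $(0,\mu I)$, its derivative is
$$(U,S)\mapsto\big(U(I-\eta_jB_j+\eta_jx_jx_j^\top/\mu),\ (1-\kappa\eta_j)S\big),$$
which is invertible for large $\mu$. Its Jacobian is therefore nonzero almost everywhere, and preimages of null sets are null. Hence the set of $z_0$ attracted to $\Gamma$ is null. Fubini's theorem gives the first assertion. The same proof works for a run that starts at any index.

For the network with resets, we may assume that $\phi_t(z_0)$ approaches $\Gamma_\star$. By (D.3) and the proof of (I), a run started from $z_0$ at a sufficiently late index stays in a fixed compact set. This set lies in $K_r$ for large $r$, so there are finitely many resets. The last run stays in a compact set, and its starting index takes countably many values. The first assertion applies to it. ∎

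### D.4. Proof of (III)

On $\mathcal C$ the iterates stay in a compact set. There are finitely many resets, because the increments tend to zero and the sets $K_r$ exhaust $\mathcal D$. Finitely many indices change the averages below by $O(1/N)$, so we may ignore the resets. Constants may now depend on the sample path.

**Convergence of the weights.** Inequality (D.4) holds for large $m$. Together with (D.3) and $j_{m+1}/j_m\to1$, it gives
$$d(z_j)=O(j^{-\gamma/2+2\delta}).$$
By Lemma D.1, the displacement within block $m$ is $O(j_m^{-\gamma/2+2\delta})$. Since $j_m\asymp m^{1/(1-\gamma)}$, these displacements are summable. So $z_j\to z_\infty\in\Gamma_\star$, and
$$|z_j-z_\infty|=O(j^{-\beta}),\qquad\beta=\tfrac32\gamma-1-2\delta\in(\tfrac14+\delta,\tfrac12).$$

**The averaged equation.** Let $\bar z_N=(\bar W_N,\bar M_N)$ and $\bar\xi_N$ be the averages of $z_j$ and $\xi_j$ over $j<N$. Let $\hat h_N=h+G\bar\xi_N$ be the vector field built from $(\hat A_N,\hat B_N)$. We claim that
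$$\frac1N\sum_{j<N}\frac{z_{j+1}-z_j}{\eta_j}=\hat h_N(\bar z_N)+o(N^{-1/2}). \tag{D.5}$$
By Taylor's formula at $z_\infty$, the average of $h(z_j)$ is $h(\bar z_N)+O(N^{-2\beta})$. Also
$$(G(\bar z_N)-G(z_\infty))\bar\xi_N=O(N^{-\beta+\delta-1/2}).$$
It remains to bound $\sum_{j<N}(G(z_j)-G(z_\infty))\xi_j$. Split the indices into intervals of length $\ell=\lceil\sqrt N\rceil$, and sum by parts on each. Since $|z_{j+1}-z_j|=O(j^{\delta-\gamma})$, the sum is at most
$$CN^{1/4+\delta}\Big(\sum_{i\ell<N}|z_{i\ell}-z_\infty|+\sum_{j<N}|z_{j+1}-z_j|\Big)\le CN^{1/4+\delta}\big(N^{1/2-\beta}+N^{1-\gamma+\delta}\big).$$
This is $o(N^{1/2})$, which proves (D.5).

**The normal component.** Let $P^\perp$ be the orthogonal projection onto the normal space of $\Gamma_\star$ at $z_\infty$. Then
$$|P^\perp(z_j-z_\infty)|\le C\big(d(z_j)+|z_j-z_\infty|^2\big)=O(j^{-\gamma/2+2\delta}).$$
By summation by parts, the normal component of the left side of (D.5) is $O(N^{\gamma/2-1+2\delta})=o(N^{-1/2})$.

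The tangent vectors at $z_\infty$ are the $\Omega\cdot z_\infty$ with $\Omega$ antisymmetric, where $\Omega\cdot z=(\Omega W,\Omega M-M\Omega)$. So, for some antisymmetric $\Omega_N$,
$$\hat h_N(\bar z_N)=\Omega_N\cdot z_\infty+o(N^{-1/2}).$$

**The tangential component.** The function $L$ built from $(\hat A_N,\hat B_N)$ is invariant under $O(k)$. Therefore
$$\langle J\hat h_N(\bar z_N),\Omega_N\cdot\bar z_N\rangle=0 .$$
By Lemmas B.2 and B.3, $q$ is positive definite on $T_{z_\infty}\Gamma_\star$. Since $W_\infty$ has rank $k$, this gives $q(\Omega\cdot z_\infty)\ge C^{-1}|\Omega|^2$. Combining these facts,
$$(C^{-1}-o(1))\,|\Omega_N|^2\le o(N^{-1/2})\,|\Omega_N| .$$
Hence $\hat h_N(\bar z_N)=o(N^{-1/2})$.

**Comparison with the batch estimator.** The first component of the last estimate gives
$$\bar W_N\hat A_N-\bar M_N\bar W_N\hat B_N=o(N^{-1/2}).$$
We have $(\hat A_N,\hat B_N)\to(A,B)$. Let $\hat v_1,\dots,\hat v_n$ be a $\hat B_N$-orthonormal eigenbasis of the empirical problem, with decreasing eigenvalues $\hat\lambda_i$. Then
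$$(\hat\lambda_iI-\bar M_N)\,\bar W_N\hat B_N\hat v_i=o(N^{-1/2}).$$
For $i>k$, the matrix $\hat\lambda_iI-\bar M_N$ has a bounded inverse when $N$ is large, because $\hat\lambda_i\to\lambda_i<\lambda_k=\lambda_{\min}(M_\infty)$. So the coefficients of the rows of $\bar W_N$ on $\hat v_{k+1},\dots,\hat v_n$ are $o(N^{-1/2})$. Since $\bar W_N$ converges to a matrix of rank $k$, we conclude that $|\bar\Pi_N-\hat\Pi_N|=o(N^{-1/2})$. ∎
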